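\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\cS}{\mathbb S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bs}{\mathbf s}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\bSigma}{\boldsymbol\Sigma}

\title{A corrected CLT for quadratic forms in sample means\\
and sample covariance matrices, with a short proof}
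\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Liu, Pan and Zhou stated a central limit theorem (CLT) for quadratic forms in the sample mean and sample covariance matrix of $n$ observations projected to dimension $p$, where $p\to\infty$ and $p/n=O(n^{-\eta})$. The statement is false as printed: it needs a different normalization and, unless $p=o(n^{2/3})$, in general a different centering. We prove the corrected CLT under the same hypotheses and with the same limit law, and we find the true behavior of the printed statistic. The proof uses the resolvent at finitely many negative integers. It needs no truncation, contour integral, tightness argument or matrix concentration inequality.
\end{abstract}

\section{Introduction}

Suppose that $q$-dimensional observations are generated by the linear model
\begin{equation}\label{model}
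\by_j=\bmu+\bGamma\bx_j,\qquad 1\le j\le n,
\end{equation}
in which $\bGamma$ is a $q\times m$ matrix and the $\bx_j$ are independent and identically distributed (i.i.d.) with mean zero and covariance $\bI_m$. Hotelling's statistic \cite{Hot} for testing $\bmu$ is a quadratic form in the sample mean, whose matrix is the inverse of the sample covariance matrix. This inverse does not exist when $q\ge n$. Bai and Saranadasa \cite{BSa} and Chen and Qin \cite{CQ} dispense with the inverse, and Chen et al.\ \cite{CPPW} regularize it. For data with i.i.d.\ coordinates and dimension proportional to $n$, Pan and Zhou \cite{PZ} proved a CLT in which the inverse is replaced by a general analytic function. Li, Pan and Zhou \cite{LPZ} recently treated Hotelling's statistic itself under weaker moment conditions, for i.i.d.\ coordinates with either a symmetric law or proportional dimension.

Another remedy is to reduce the dimension with a nonrandom $p\times q$ matrix $\bU$, and to work with
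\begin{equation}\label{proj}
\bz_j=\bU\by_j,\qquad 1\le j\le n.
\end{equation}
Yang, Liu, Pan and Zhou \cite[Theorem 1]{YLPZ} stated an analogue of the Pan--Zhou theorem for these vectors when $p/n\to0$. Like \cite{PZ}, they follow the method of Bai and Silverstein \cite{BS04}. They truncate the entries, compute the limiting covariance of a resolvent martingale, prove tightness on a complex contour, and integrate.

The purpose of this paper is to give a much simpler proof. The statement has to be repaired first, because it fails for the constant test function; Section 2 explains the repair. We then show that each quadratic form in question is, up to a negligible error, a deterministic multiple of the squared length of the sample mean. A limit theorem is needed only for that length.

We recall the facts from random matrix theory that we use (see \cite[Chapter 3]{BS10}). For $0<c<1$, the Mar\v{c}enko--Pastur law $F_c$ is a probability measure on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$ with mean $1$ and variance $c$. In particular, $|x-1|\le3\sqrt c$ on its support. Write $F_c(f)=\int f\,dF_c$. Off the support, the Stieltjes transform $m_c(z)=\int(x-z)^{-1}dF_c(x)$ satisfies $m_c(z)(1-c-z-czm_c(z))=1$. For $t>0$ and $\kappa=c\,m_c(-t)$, this reads
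\begin{equation}\label{MP}
h(\kappa)+t\kappa=c,\qquad\text{where } h(x)=\frac{x}{1+x}.
\end{equation}
These are properties of an explicit density. No limit theorem for random matrices is assumed.

Section 2 states the result and compares it with \cite{YLPZ}. Section 3 proves it. The appendices list two textbook tools and contain two short computations for sums of independent vectors.

\section{CLT for random quadratic forms}

\textbf{Assumption.} The conditions are those of \cite{YLPZ}.
\begin{itemize}
\item[(A.1)] The entries $X_{ij}$ of the $m\times n$ matrix $(\bx_1,\dots,\bx_n)$ are real and i.i.d., with mean $0$, variance $1$ and a finite fourth moment.
\item[(A.2)] $p\le q\le m$, the matrices $\bU$ and $\bGamma$ are nonrandom, and $\bSigma_p=\bU\bGamma\bGamma^\top\bU^\top$ is positive definite.
\item[(A.3)] There is $\eta\in(0,1)$ such that $c_n:=p/n=O(n^{-\eta})$.
\end{itemize}

Put $\bB=\bSigma_p^{-1/2}\bU\bGamma$, so that $\bB\bB^\top=\bI_p$. The standardized observations are $\bxi_j=\bSigma_p^{-1/2}(\bz_j-\bU\bmu)=\bB\bx_j$. Their sample mean and their uncentered and centered sample covariance matrices are
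\[
\bw=\frac1n\sum_{j=1}^n\bxi_j,\qquad
\bS=\frac1n\sum_{j=1}^n\bxi_j\bxi_j^\top,\qquad
\cS=\bS-\bw\bw^\top .
\]
In \cite{YLPZ}, $\bw$ and $\cS$ are written $\bar{\tilde{\bz}}-\tilde{\bmu}$ and $\tilde{\cS}_n$. For real functions $f$ and $g$, define $f(\cS)$ by the spectral theorem and set
\[
X_n=\frac{n}{\sqrt p}\,c_n\Big[\frac{\bw^\top f(\cS)\bw}{\|\bw\|^2}-f(1)\Big],\qquad
Y_n=\frac n{\sqrt p}\big[g(\|\bw\|^2)-g(c_n)\big],
\]
\[
\bGamma_1=\begin{bmatrix}2f(1)^2&2f(1)g'(0)\\ 2f(1)g'(0)&2g'(0)^2\end{bmatrix}.
\]
Theorem 1 of \cite{YLPZ} asserts that $(X_n,Y_n)\xrightarrow{d}N(\mathbf 0,\bGamma_1)$ whenever $f$ is analytic near $1$, $g$ is $C^1$ near $0$, and $f(1)g'(0)\ne0$. \emph{This assertion is false.} For $f\equiv1$ we have $X_n=0$, while the asserted limit is $N(0,2)$. The statistic that has the asserted limit is
\[
X_n^*=\frac n{\sqrt p}\big[\bw^\top f(\cS)\bw-c_nF_{c_n}(f)\big].
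\]
Each statistic may be given any value on the event where it is undefined. The proof shows that the probability of this event tends to zero.

\begin{theorem}\label{main}
Assume (A.1)--(A.3), and let $\min(p,n)\to\infty$. Let $f$ be $C^\infty$ near $1$ and let $g$ be $C^1$ near $0$. Then
\begin{equation}\label{key}
\bw^\top f(\cS)\bw=F_{c_n}(f)\,\|\bw\|^2+o_P(\sqrt p/n),
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(i)] $(X_n^*,Y_n)\xrightarrow{d}N(\mathbf 0,\bGamma_1)$.
\item[(ii)] $X_n=b_n+o_P(1)$, where $b_n$ is the nonrandom number
\begin{equation}\label{bias}
b_n=\sqrt p\,\big[F_{c_n}(f)-f(1)\big]=\frac{p^{3/2}}{n}\Big[\frac{f''(1)}2+O(\sqrt{c_n})\Big].
\end{equation}
\item[(iii)] Statement (i) remains true with $f(1)$ in place of $F_{c_n}(f)$ in $X_n^*$ if and only if $b_n\to0$. The condition $p=o(n^{2/3})$ is sufficient for this, and it is necessary when $f''(1)\ne0$.
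\end{itemize}
\end{theorem}

\begin{rmk}
By (ii), the printed assertion fails for every $f$ with $f(1)\neq0$. Two steps in \cite{YLPZ} account for the discrepancy. Section 3 there replaces the denominator $\|\bw\|^2$ by $c_n$. The relative error is of order $p^{-1/2}$, which is exactly the scale of the CLT. From then on, the argument concerns $\frac n{\sqrt p}[\bw^\top f(\cS)\bw-c_nf(1)]$, the statistic in (iii). Next, Appendix A.4 there drops a factor $1+O(p/n)$ from a term of order $\sqrt p$, and so loses a bias of order $p^{3/2}/n$. As a check, take Gaussian data and $f(x)=1/x$. Then $\bw^\top\cS^{-1}\bw$ is distributed as a ratio $\chi^2_p/\chi^2_{n-p}$ of independent variables, whose asymptotic center is $c_n/(1-c_n)=c_nF_{c_n}(f)$.
\end{rmk}

\begin{rmk}
Several ingredients come from earlier work. The centering $F_{c_n}(f)$ and the rank-one passage from $\bS$ to $\cS$ appear in \cite{PZ}. The leave-one-out calculation of means in Section 3.1 is standard \cite{BS10,PZ,YLPZ}; for the trace, it is a quantitative form of the argument given by Yaskov \cite{Yas}. Excluding outlying eigenvalues through the expected trace of a nonnegative test function is an idea of Haagerup and Thorbj{\o}rnsen \cite{HT}. Bai and Silverstein \cite{BS98} had combined resolvents at several points for the same purpose. The martingale CLT for $\|\bw\|^2$ goes back to \cite{BSa}; see also \cite{CQ}. The simplification here rests on two observations. Under (A.3), finitely many fixed real resolvents both locate the spectrum and approximate $f$. And once a multiple of $\|\bw\|^2$ is subtracted from a resolvent form, a variance bound disposes of what is left.
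\end{rmk}

\section{Outline of the proofs}

Write $c=c_n$, $\bI=\bI_p$ and $\omega_n=\sqrt p/n$, so that $\omega_n^2=c/n$. Matrix norms are spectral norms. Constants may depend on the fixed functions and parameters under discussion, but not on $n,p,q,m,\bU$ or $\bGamma$.

Let $\mathcal R$ be the linear span of the constant $1$ and the functions $(x+t)^{-1}$, $t=1,2,\dots$. By partial fractions,
\begin{equation}\label{pf}
P/Q_k\in\mathcal R\quad\text{for every polynomial $P$ of degree at most $k$, where } Q_k(x)=\prod_{t=1}^k(x+t).
\end{equation}
Theorem \ref{main} will follow from the next lemma by Taylor approximation.

\begin{lemma}\label{lem}
Assume (A.1)--(A.3), and let $\min(p,n)\to\infty$.
\begin{itemize}
\item[(a)] $Z_n:=(\|\bw\|^2-c)/\omega_n\xrightarrow{d}N(0,2)$. In particular, $\|\bw\|^2/c=1+Z_n/\sqrt p\xrightarrow{P}1$.
\item[(b)] For some $\varepsilon\in(0,\eta/2]$, both $\|\bS-\bI\|$ and $\|\cS-\bI\|$ are $O_P(n^{-\varepsilon})$.
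\item[(c)] For every $r\in\mathcal R$, $\ \bw^\top r(\cS)\bw=F_c(r)\|\bw\|^2+o_P(\omega_n)$.
\end{itemize}
\end{lemma}

Part (a) is proved in Appendix A.3, independently of the other two. Parts (b) and (c) are proved in full below. We use the following moment bounds, checked in Appendix A.2. For a nonrandom symmetric matrix $\bA$, a nonrandom vector $\bv$, and $\bs_j=\bxi_1+\dots+\bxi_j$,
\begin{align}
E\,\bxi_1^\top\bA\bxi_1&=\tr\bA, & \Var(\bxi_1^\top\bA\bxi_1)&\le C\tr\bA^2,\label{m1}\\
E(\bxi_1^\top\bv)^2&=\|\bv\|^2, & E(\bxi_1^\top\bv)^4&\le C\|\bv\|^4,\label{m2}\\
E\|\bs_j\|^2&=jp, & \Var\|\bs_j\|^2&\le Cj^2p,\qquad E\|\bs_j\|^4\le Cj^2p^2.\label{m3}
\end{align}

Fix an integer $t\ge1$, and put $\tau=m_c(-t)$ and $\kappa=c\tau$. Then $0<\tau\le1$ and $\tau\to(1+t)^{-1}$. We separate the last observation $\bxi=\bxi_n$ from the others:
\[
\bR=(\bS+t\bI)^{-1},\qquad \bR_0=(\bS-n^{-1}\bxi\bxi^\top+t\bI)^{-1},\qquad \bw_0=\bw-n^{-1}\bxi,
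\]
\[
a=\bxi^\top\bR_0\bw_0,\qquad d=n^{-1}\bxi^\top\bR_0\bxi\ge0,\qquad \beta=\frac1{1+d}=1-h(d).
\]
Both resolvents are positive definite with norm at most $1$, and $(\bR_0,\bw_0)$ is independent of $\bxi$. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
\bR=\bR_0-n^{-1}\beta\,\bR_0\bxi\bxi^\top\bR_0,\qquad \bR\bxi=\beta\bR_0\bxi .
\end{equation}
Thus $d$ and $\Delta:=\tr(\bR_0-\bR)=\|\bR_0-\bR\|$ both lie in $[0,\|\bxi\|^2/n]$. By \eqref{m2} and \eqref{m3},
\begin{equation}\label{small}
E(\|\bxi\|^2/n)^2+Ed^2+E\Delta^2+E\|\bw_0\|^4+Ea^4=O(c^2).
\end{equation}

\subsection{Convergence of the means}

We show that
\begin{equation}\label{means}
E\tr\bR=p\tau+O(c),\qquad E\,\bw^\top\bR\bw=h(\kappa)+o(\omega_n).
\end{equation}
Let $\sigma=n^{-1}E\tr\bR$, and write
\[
n(d-\sigma)=(\bxi^\top\bR_0\bxi-\tr\bR_0)+\Delta+(\tr\bR-E\tr\bR).
\]
The first and third terms have mean zero, and $0\le E\Delta\le c$. The first term has second moment $O(p)$ by \eqref{m1}. The third has second moment at most $nE\Delta^2=O(pc)$ by the Efron--Stein inequality (Lemma A.1). Together with \eqref{small}, this gives
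\[
E(d-\sigma)=O(c/n),\qquad E(d-\sigma)^2=O(c/n).
\]
Since $|h''|\le2$ on $[0,\infty)$, Taylor's formula yields $Eh(d)=h(\sigma)+O(c/n)$.

By exchangeability and \eqref{SM}, $E\tr\bS\bR=E\,\bxi^\top\bR\bxi=nEh(d)$. Taking the expected trace of $\bI=\bS\bR+t\bR$ and dividing by $n$, we get
\[
c=Eh(d)+t\sigma=h(\sigma)+t\sigma+O(c/n).
\]
The function $h(x)+tx$ has derivative at least $1$ on $[0,\infty)$. Comparison with \eqref{MP} therefore gives $\sigma=\kappa+O(c/n)$. This is the first claim in \eqref{means}. As $|h'|\le1$, it also gives $Eh(d)=h(\kappa)+O(c/n)$.

In the same way,
\[
E\,\bw^\top\bR\bw=E\,\bxi^\top\bR\bw=E[\beta(d+a)]=Eh(d)+E[\beta a].
\]
Because $Ea=0$ and $\beta=1-h(d)$,
\[
|E[\beta a]|=\big|E[(h(d)-h(\sigma))a]\big|\le\big(E(d-\sigma)^2\,Ea^2\big)^{1/2}=O(\sqrt c\,\omega_n).
\]
This proves the second claim.

\subsection{Convergence of the extreme eigenvalues}

We prove Lemma \ref{lem}(b). By \eqref{means} and linearity, $E\tr r(\bS)=pF_c(r)+O(c)$ for each $r\in\mathcal R$. Fix an integer $k\ge1/\eta$, so that $nc^k=O(1)$, and apply this to
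\[
\rho(x)=(x-1)^{2k}/Q_{2k}(x).
\]
This function belongs to $\mathcal R$ by \eqref{pf}, and it is $O(c^k)$ on the support of $F_c$. Hence
\[
E\tr\rho(\bS)=O(pc^k+c)=O(c).
\]
For $x\ge0$, every factor of $Q_{2k}(x)$ is at most $(2k+2)\max(|x-1|,1)$. So $\min(|x-1|,1)^{2k}\le C\rho(x)$ on $[0,\infty)$. Summing over the eigenvalues of $\bS$ gives
\[
E\big[\min(\|\bS-\bI\|,1)^{2k}\big]=O(c).
\]
By Markov's inequality, $\|\bS-\bI\|=O_P(c^{1/(2k)})$. Also $\|\cS-\bS\|=\|\bw\|^2=O_P(c)$. Thus (b) holds with $\varepsilon=\eta/(2k)$.

\subsection{Convergence of the resolvent forms}

We prove Lemma \ref{lem}(c). The claim is linear in $r$ and trivial for constants, so let $r(x)=(x+t)^{-1}$. Then $F_c(r)=\tau$. Put
\[
D=\bw^\top(\bR-\tau\bI)\bw,\qquad D_0=\bw_0^\top(\bR_0-\tau\bI)\bw_0 .
\]
Substituting $\bw=\bw_0+\bxi/n$ and \eqref{SM} gives the identity
\begin{equation}\label{incr}
n(D-D_0)=2\bxi^\top(\bR_0-\tau\bI)\bw_0+\big[d-\beta(a+d)^2-\tau\|\bxi\|^2/n\big].
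\end{equation}
Since $\beta(a+d)^2\le2a^2+2d$, the bracket has second moment $O(c^2)$ by \eqref{small}. Next, $\|\bR_0-\tau\bI\|$ is at most $1$. It is also at most $\Delta+\|\bR-\tau\bI\|$, which tends to zero in probability by \eqref{small}, part (b) and $\tau\to(1+t)^{-1}$. By \eqref{m2}, the Cauchy--Schwarz inequality and bounded convergence,
\[
E\big(\bxi^\top(\bR_0-\tau\bI)\bw_0\big)^2=E\|(\bR_0-\tau\bI)\bw_0\|^2
\le\big(E\|\bR_0-\tau\bI\|^4\,E\|\bw_0\|^4\big)^{1/2}=o(c).
\]
The Efron--Stein inequality and \eqref{incr} now give $\Var D\le nE(D-D_0)^2=o(c/n)=o(\omega_n^2)$. By \eqref{means}, $ED=h(\kappa)-\tau c+o(\omega_n)$. Therefore
\begin{equation}\label{W}
W:=\bw^\top\bR\bw=h(\kappa)+\tau(\|\bw\|^2-c)+o_P(\omega_n).
\end{equation}

It remains to pass from $\bS$ to $\cS$. Let $V=\bw^\top(\cS+t\bI)^{-1}\bw\ge0$. Since $\bS=\cS+\bw\bw^\top$, the Sherman--Morrison formula gives $W=h(V)$, and so
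\[
V-\kappa=(1+V)(1+\kappa)\,(W-h(\kappa)).
\]
The first two factors tend to $1$ in probability, because $V\le\|\bw\|^2$ and $\kappa\le c$. The last factor is $O_P(\omega_n)$ by \eqref{W} and part (a). Hence
\[
V=\kappa+\tau(\|\bw\|^2-c)+o_P(\omega_n)=\tau\|\bw\|^2+o_P(\omega_n),
\]
which is (c).

\begin{proof}[Proof of Theorem \ref{main}]
Take $\varepsilon$ from Lemma \ref{lem}(b), and fix an integer $K\ge1/\varepsilon$. Let $P$ be the Taylor polynomial of $fQ_K$ at $1$ of order $K-1$. Then $r=P/Q_K$ belongs to $\mathcal R$, and $|f(x)-r(x)|\le C|x-1|^K$ on a fixed neighborhood of $1$. This neighborhood contains the support of $F_c$ for large $n$. By Lemma \ref{lem}(b), it contains the spectrum of $\cS$ with probability tending to one, and
\[
\|f(\cS)-r(\cS)\|=O_P(n^{-1}),\qquad |F_c(f)-F_c(r)|=O(c^{K/2})=O(n^{-1}).
\]
So replacing $r$ by $f$ in Lemma \ref{lem}(c) changes each side by $O_P(c/n)=o_P(\omega_n)$. This proves \eqref{key}.

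By \eqref{key} and $F_c(f)\to f(1)$, we have $X_n^*=f(1)Z_n+o_P(1)$. Both $c$ and $\|\bw\|^2$ tend to zero (the latter in probability), so the mean value theorem gives $Y_n=g'(0)Z_n+o_P(1)$. Now (i) follows from Lemma \ref{lem}(a).

Multiply \eqref{key} by $\sqrt p/\|\bw\|^2$. Since $\sqrt p\,\omega_n=c$ and $nc/\sqrt p=\sqrt p$, we get
\[
X_n=b_n+o_P(c)/\|\bw\|^2=b_n+o_P(1).
\]
The expansion in \eqref{bias} follows from Taylor's formula, since $F_c$ has mean $1$ and variance $c$, and $|x-1|\le3\sqrt c$ on its support. This proves (ii).

Finally, the replacement in (iii) turns $X_n^*$ into $X_n^*+b_n$. A nonrandom shift preserves the limit law if and only if it tends to zero. The last sentence of (iii) follows from \eqref{bias}.
\end{proof}

\appendix
\section*{Appendices}

Appendix A.1 states the two probabilistic results that we quote. Appendix A.2 checks the moment bounds, and Appendix A.3 proves Lemma \ref{lem}(a).

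\subsection*{A.1\quad Some lemmas}

\textbf{Lemma A.1} (Efron and Stein \cite{ES}; see \cite[Theorem 3.1]{BLM}).
\emph{Let $T$ be a square-integrable symmetric function of i.i.d.\ random vectors $\bxi_1,\dots,\bxi_n$, and let $T_0$ be any square-integrable function of $\bxi_1,\dots,\bxi_{n-1}$. Then}
\[
\Var T\le nE\Var(T\mid\bxi_1,\dots,\bxi_{n-1})\le nE(T-T_0)^2 .
\]

\noindent\textbf{Lemma A.2} (martingale CLT \cite[Theorem 35.12]{Bil}, with Lyapunov's condition).
\emph{For each $n$, let $M_{n1},\dots,M_{nn}$ be real martingale differences for a filtration $(\mathcal F_{nj})_j$. Suppose that $\sum_jE(M_{nj}^2\mid\mathcal F_{n,j-1})$ converges in probability to a constant $v>0$, and that $\sum_jEM_{nj}^4\to0$. Then $\sum_jM_{nj}\xrightarrow{d}N(0,v)$.}

\subsection*{A.2\quad The proofs of \eqref{m1}--\eqref{m3}}

Let $\mathbf H=(H_{il})=\bB^\top\bA\bB$. Since $\bB\bB^\top=\bI$, we have $\tr\mathbf H=\tr\bA$ and $\tr\mathbf H^2=\tr\bA^2$. By (A.1), the form $\bxi_1^\top\bA\bxi_1=\bx_1^\top\mathbf H\bx_1$ has mean $\tr\mathbf H$ and variance
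\[
(EX_{11}^4-1)\sum_iH_{ii}^2+2\sum_{i\ne l}H_{il}^2\le C\tr\mathbf H^2 .
\]
This is \eqref{m1}. The choice $\bA=\bv\bv^\top$ gives \eqref{m2}. In the expansion
\[
\|\bs_j\|^2-jp=\sum_{i\le j}(\|\bxi_i\|^2-p)+2\sum_{i<l\le j}\bxi_i^\top\bxi_l ,
\]
the summands are centered and uncorrelated. Hence $\Var\|\bs_j\|^2=j\Var\|\bxi_1\|^2+2j(j-1)p$, and \eqref{m3} follows from \eqref{m1} with $\bA=\bI$. \qed

\subsection*{A.3\quad Proof of Lemma \ref{lem}(a)}

With $\bs_0=\mathbf 0$, the same expansion gives
\[
Z_n=\frac1{n\sqrt p}\sum_{j=1}^n(\|\bxi_j\|^2-p)+\sum_{j=1}^nM_{nj},\qquad
M_{nj}=\frac{2\,\bxi_j^\top\bs_{j-1}}{n\sqrt p}.
\]
The first term is centered and has variance $O(1/n)$. The $M_{nj}$ are martingale differences for the filtration generated by the $\bxi_j$. Their conditional variances add up to $4n^{-2}p^{-1}\sum_j\|\bs_{j-1}\|^2$. By \eqref{m3} and the triangle inequality in $L^2$, this sum has mean $2(n-1)/n$ and standard deviation $O(p^{-1/2})$. So it converges to $2$ in probability. By \eqref{m2} and \eqref{m3},
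\[
\sum_{j=1}^nEM_{nj}^4\le\frac{C}{n^4p^2}\sum_{j=1}^nE\|\bs_{j-1}\|^4=O(1/n).
\]
Lemma A.2 gives $Z_n\xrightarrow{d}N(0,2)$. \qed

\end{document}
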